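# Riemannian Zero-sum Games under Negative Curvature: The Curvature Radius Replaces the Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the $\mathcal O(\zeta LD^2/T)$ duality-gap rate of Riemannian optimistic gradient descent ascent (R-OGDA) can be improved on $L$-smooth g-convex-concave games. Here $D$ is the radius of the strategy balls and $\zeta$ is the usual curvature factor. First, we prove that on hyperbolic space of curvature $K<0$ and sufficiently high dimension, every randomized first-order algorithm has worst-case gap $\Omega(L\min\{D^2,1/|K|\}/T)$ after $T$ queries. Next, we consider Hadamard manifolds of dimension at least two with curvature in $[\kappa,K]$, $K<0$. There we reach gap $\varepsilon$ with $\mathcal O\big(\frac{L}{|K|\varepsilon}\ln^2(2+\zeta)\big)+\tilde{\mathcal O}\big(\sqrt{\zeta LD^2/\varepsilon}\big)$ queries, where the constants depend only on $\kappa/K$. On hyperbolic space with $D\sqrt{|K|}\ge1$ and small $\varepsilon$, the dimension-free query complexity is therefore $LD^2/(\zeta^2\varepsilon)$ up to a factor $\ln^2(2+\zeta)$. Up to that factor, it is $\zeta^2$ times smaller than the Euclidean complexity and $\zeta^3$ times smaller than the bound for R-OGDA.

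## 1 Introduction

A Riemannian zero-sum game is a problem of the form
$$\min_{x\in\mathcal M}\max_{y\in\mathcal N} f(x,y), \tag{1}$$
where $f$ is geodesically convex (g-convex) in $x$ and g-concave in $y$. Given a starting pair $(x_0,y_0)$ and a radius $D$, a candidate solution is judged by its *duality gap*
$$\mathrm{Gap}_D(\hat x,\hat y)=\max_{y\in B(y_0,D)}f(\hat x,y)-\min_{x\in B(x_0,D)}f(x,\hat y).$$

For $L$-smooth payoffs on Hadamard manifolds, Wang et al. [1] showed that the averaged iterate of R-OGDA converges at rate $\mathcal O(\zeta LD^2/T)$. The factor
$$\zeta=D\sqrt{|\kappa|}\coth\big(D\sqrt{|\kappa|}\big)$$
comes from the lower curvature bound $\kappa$. Roux et al. [2] later removed $\zeta$ up to logarithms, obtaining $\tilde{\mathcal O}(LD^2/\varepsilon)$ queries. Both works take the Euclidean complexity $\Theta(LD^2/\varepsilon)$ as the benchmark.

That benchmark is proved with bilinear games. Hyperbolic space carries no nonconstant affine function [3], so it has no such games. This leaves two questions. Is the exponent in $1/T$ still optimal there? If so, is $LD^2$ the right coefficient?

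**Contribution.** The answers are yes and no. When the upper curvature bound $K$ is negative, the relevant length is
$$\rho=\min\{D,\ |K|^{-1/2}\}.$$

- We construct games on high-dimensional hyperbolic space on which every randomized first-order algorithm has gap $\Omega(L\rho^2/T)$ (Theorem 1). They satisfy the assumptions on payoffs in [1].
- We show that the R-OGDA bound is attained by R-OGDA on hyperbolic space, for $D\sqrt{|K|}\ge1$ and large $T$ (Proposition 1). A better analysis of that algorithm therefore cannot close the gap.
- Under pinched negative curvature, we give an algorithm whose leading term is $L\rho^2/\varepsilon$ times a squared logarithm of $D\sqrt{|K|}$ (Theorem 2). Up to that logarithm, Theorem 1 is tight for small $\varepsilon$.

All results count oracle queries only. Table 1 compares them with earlier bounds.

| Result | Geometry | Queries to reach gap $\varepsilon$ |
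|---|---|---|
| Lower bound [4, 5] | Euclidean | $\Omega(LD^2/\varepsilon)$ |
| R-OGDA [1] | Hadamard | $\mathcal O(\zeta LD^2/\varepsilon)$ |
| RCEG [6, 7] | Hadamard | $\mathcal O(\sqrt\zeta LD^2/\varepsilon)$ |
| RIODA [2] | Hadamard | $\tilde{\mathcal O}(LD^2/\varepsilon)$ |
| **Theorem 2** | curvature in $[\kappa,K]$, $K<0$ | $\mathcal O\big(\frac{L}{\lvert K\rvert\varepsilon}\ln^2(2+\zeta)\big)+\tilde{\mathcal O}\big(\sqrt{\zeta LD^2/\varepsilon}\big)$ |
| **Theorem 1** | hyperbolic | $\Omega\big(\frac{L}{\lvert K\rvert\varepsilon}\big)$ |

*Table 1: The last two rows assume $D\sqrt{|K|}\ge1$. On hyperbolic space we then have $L/|K|\asymp LD^2/\zeta^2$. Lower bounds require high dimension, and the constants of Theorem 2 depend on $\kappa/K$.*

## 2 Related Work

### 2.1 Euclidean zero-sum games

**Lower bounds.** The $\Omega(1/T)$ bound for bilinear games is due to Nemirovsky [4] and to Ouyang and Xu [5]. Our hard game starts from Wald's game [8], in which the player who names the larger integer wins. We hide it by the standard method of zero-chains and random rotations [9, 10].

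**Algorithms.** Our algorithm combines ideas from level methods [11] and double-oracle methods [12]. Its local solver is a Riemannian form of Tseng's method [13].

### 2.2 Riemannian zero-sum games

**Algorithms.** Zhang et al. [6] introduced the corrected extragradient method (RCEG), and Martínez-Rubio et al. [7] bounded its iterates and treated constraints. The best previous bound we know for our setting is that of Roux et al. [2]. None of these bounds benefits from $K<0$. For minimization, the stronger assumption of horospherical convexity removes the curvature penalty [14]. We assume only g-convexity.

**Lower bounds.** To our knowledge, the earlier lower bounds for (1) on hyperbolic space are inherited from minimization. For smooth functions, Criscitiello and Boumal [15] prove $\tilde\Omega(\zeta+\zeta^{-1}\sqrt{LD^2/\varepsilon})$, which grows only like $\varepsilon^{-1/2}$. For nonsmooth minimization, Criscitiello [16] and Wu et al. [17] prove that curvature multiplies the complexity by $\zeta$. Our results show the opposite effect for smooth games.

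We borrow three devices from this literature: smoothing by a Moreau-type envelope [15], extension from a compact convex set [17], and the function $\ln\cosh d$ [16]. The new ingredients are the chain game of Section 4.1 and the doubling argument of Section 5.2.

## 3 Preliminaries

**Riemannian geometry.** We write $\log_x=\exp_x^{-1}$, and $\Gamma_x^y$ for parallel transport along the geodesic segment $[x,y]$. Balls are closed. The following facts about Hadamard manifolds are standard [18, 19].

- **(G1)** The distance is jointly g-convex. The projection $\Pi_C$ onto a closed g-convex set $C$ is nonexpansive. If $w=\Pi_C(a)$, then $\langle\log_wa,\log_wu\rangle\le0$ for all $u\in C$.
- **(G2)** Suppose the curvature lies in $[-k^2,0]$. At distance $s$ from $a$, the Hessian of $\frac12d^2(\cdot,a)$ has eigenvalues in $[1,1+ks]$. Moreover,
$$\|v\|^2\le d^2(\exp_wv,u)-d^2(w,u)+2\langle v,\log_wu\rangle\le\big(1+k\,d(w,u)\big)\|v\|^2 .$$
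- **(G3)** Suppose the curvature is at most $-1$. The distance between two points on the sides of a triangle is at most the corresponding distance in the triangle of $\mathbb H^2$ with the same side lengths.

**Function classes.** We work under two assumptions.

**Assumption 1.** $\mathcal M$ and $\mathcal N$ are Hadamard manifolds of dimension at least two, with sectional curvatures in $[\kappa,K]$ and $K<0$.

**Assumption 2.** The payoff $f$ is g-convex-concave and g-$L$-smooth on $\mathcal M\times\mathcal N$. That is, $\|\nabla f(z)-\Gamma_{z'}^z\nabla f(z')\|\le L\,d(z,z')$ in the product metric.

**Oracle model.** A query at any point $z$ returns $f(z)$ and $\nabla f(z)$. The algorithm knows $L,D,\kappa,K$. All other operations, including projections onto intersections of balls, are free. For compact g-convex sets $\mathcal X,\mathcal Y$, a *$\delta$-solution of $(\mathcal X,\mathcal Y)$* is a pair $(\hat x,\hat y)\in\mathcal X\times\mathcal Y$ with
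$$\max_{\mathcal Y}f(\hat x,\cdot)-\min_{\mathcal X}f(\cdot,\hat y)\le\delta.$$

Theorems, the proposition and the corollary are stated in general units. Everywhere else we multiply distances by $\sqrt{|K|}$ and divide $f$ by $L/|K|$, so that
$$K=-1,\qquad L=1,\qquad \kappa=-k^2\ \text{ with } k\ge1 .$$

## 4 Lower Bounds for Riemannian Zero-sum Games

We first construct the hard game, then state the lower bound for all algorithms, and finally treat R-OGDA.

### 4.1 The Hard Game

We use the Klein model. Here $\mathbb H^n$ is the open unit ball of $\mathbb R^n$, geodesics are chords, $d(x,p)\ge|x-p|$, and
$$\cosh d(x,p)=\gamma(x)\gamma(p)(1-x\cdot p),\qquad\gamma(x)=(1-|x|^2)^{-1/2}.$$
We place $x_0=y_0$ at the origin and put $h(x,p)=\ln\cosh d(x,p)$. For a budget of $T$ queries, set
$$N=2T+1,\quad r=\frac{\min\{D,1\}}{10},\quad b=\frac r{\sqrt N},\quad\mu=\frac{b^2}{16},\quad\tau=\frac1{8N},\quad\theta=\frac{\mu\tau}{2b}=\frac b{256N}.$$

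**A matrix game.** Each player names an integer in $\{0,\dots,N\}$. A mixed strategy is encoded by its tail probabilities, which range over
$$\Delta=\{P\in\mathbb R^N:1\ge P_1\ge\dots\ge P_N\ge0\}.$$
With $P_0=1$ and $P_{N+1}=0$, the probability of $i$ is $\alpha_i=P_i-P_{i+1}$. Define $\beta_j$ from $Q\in\Delta$ in the same way.

Let $\omega_0$ be the odd function on $\mathbb Z$ with $\omega_0(1)=-3$, $\omega_0(2)=-2$, and $\omega_0(l)=-1$ for $l\ge3$. Put
$$\omega(l)=\omega_0(l)+\tau l,\qquad W(P,Q)=\sum_{i,j=0}^N\alpha_i\beta_j\,\omega(i-j).$$
The larger integer wins, and a narrow win pays more. The function $W$ is antisymmetric and affine in each argument, and $|W|\le3$.

**Embedding and smoothing.** Let $U$ be an $n\times N$ matrix with orthonormal columns $u_1,\dots,u_N$. The simplex $S=bU\Delta$ is g-convex and lies in $\{|p|\le r\}$. For $p=bUP$ and $q=bUQ$, define
$$g(p,q)=\mu\big[\gamma(p)\gamma(q)W(P,Q)+4\gamma(p)-4\gamma(q)\big],$$
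$$f_U(x,y)=\min_{p\in S}\max_{q\in S}\big[h(x,p)+g(p,q)-h(y,q)\big]. \tag{2}$$

The failure of an affine function to be g-convex is proportional to its values. On $S\times S$ the coupling has values of order $\mu$, so a correction of order $\mu$ restores g-convexity-concavity. That correction is too small to change which player wins.

**Lemma 1.** *For each $(x,y)$, problem (2) has a unique saddle point $(p,q)$, and $\nabla f_U(x,y)=(\nabla_xh(x,p),-\nabla_yh(y,q))$. The function $f_U$ is antisymmetric, g-convex-concave, g-$1$-smooth and $\sqrt2$-Lipschitz. It has a Nash equilibrium in $S\times S$. The same holds with $S$ replaced by any of its faces.*

**Lemma 2.** *Let $j\ge0$, and suppose $|u_i\cdot x|\le\theta$ and $|u_i\cdot y|\le\theta$ for all $i>j$. Then the saddle point of (2) has $P_i=Q_i=0$ for all $i\ge j+3$.*

Thus a query reveals at most two new directions. The bonus for narrow wins is what makes the remaining coordinates vanish exactly, rather than merely decay.

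### 4.2 Lower Bound for All Algorithms

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $L,D>0$, $K<0$ and $T\ge1$. Let $\mathcal M=\mathcal N$ be hyperbolic space of curvature $K$ and dimension $n\ge CT^3\ln(2T)/(|K|\rho^2)$. For every randomized algorithm making at most $T$ queries, there is a payoff $f$ such that:*

1. *$f$ satisfies Assumption 2 and is $\sqrt2L/\sqrt{|K|}$-Lipschitz;*
2. *$f$ has a Nash equilibrium within distance $D$ of $(x_0,y_0)$;*
3. *with probability at least $9/10$, the output satisfies*
$$\mathrm{Gap}_D(\hat x,\hat y)\ge\frac{L\rho^2}{6000\,T}.$$

The proofs of Lemmas 1 and 2 and Theorem 1 are in Appendix B. Neither the queries nor the output are restricted. The bound also holds for the gap over the whole manifold, which is at least $\mathrm{Gap}_D$.

### 4.3 Lower Bound for R-OGDA

With $F=(\nabla_xf,-\nabla_yf)$, R-OGDA starts from $z_{-1}=z_0=(x_0,y_0)$ and iterates
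$$z_{t+1}=\exp_{z_t}\big(-2\eta F(z_t)+\eta\Gamma_{z_{t-1}}^{z_t}F(z_{t-1})\big).$$

**Proposition 1.** *Consider hyperbolic space of curvature $K$ and dimension at least two, with $D\sqrt{|K|}\ge1$. Let $\eta>0$ and $T\ge D\sqrt{|K|}/(6\eta L)$. There is a Lipschitz payoff satisfying Assumption 2, with a Nash equilibrium at distance $D$, on which the first $T$ iterates of R-OGDA and their geodesic averages all have $\mathrm{Gap}_D\ge D^2/(54\eta T)$.*

The step sizes in [1, Theorem 3] satisfy $\eta\le1/(2\zeta L)$, so the gap is at least $\zeta LD^2/(27T)$. The proof is in Appendix B.

## 5 Nash Equilibrium Seeking at the Curvature Scale

We now show that a game on large balls reduces to a few games on balls of radius $2$, together with one-player problems. The latter can be accelerated, so they are cheap when $\varepsilon$ is small. Assumptions 1 and 2 hold throughout this section.

### 5.1 Geometric Lemmas and Subroutines

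**Lemma 3.** *We have $\|\nabla_xf\|\le9$ and $\|\nabla_yf\|\le9$ everywhere.*

This is a pointwise counterpart of [15, Proposition 13]. It removes the Lipschitz constant from our bounds.

**Lemma 4.** *Let $r>0$, and suppose the segment $[c,x]$ is disjoint from $B(a,r)$. If $p\in[a,c]$ and $q\in[a,x]$ are at distance $r$ from $a$, then $d(p,q)\le2$.*

Consequently, once a g-convex function is at least $\ell$ on $B(a,r)$, all geodesics from $a$ to points of value below $\ell$ leave that ball through one window of radius $2$. In Euclidean space, the window can have size comparable to $r$.

**Lemma 5 (small games).** *If $\mathcal X,\mathcal Y$ are compact and g-convex with diameters at most $s\le4$, then a $\delta$-solution can be found with $C_k(1+s^2/\delta)$ queries. The constant $C_k$ depends only on $k$.*

**Lemma 6 (one-player problems).** *Let $R\ge2$, and let $C$ be compact and g-convex with diameter at most $R$. Each of the following can be done to accuracy $\xi$ with $\tilde{\mathcal O}(R+R^{3/2}/\sqrt\xi)$ queries, and likewise with the players exchanged:*

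1. *minimizing $f(\cdot,y)$ over $C$;*
2. *maximizing $y\mapsto\min_Cf(\cdot,y)$ over a segment of length at most $R$.*

*The hidden factors depend on $k$ and polylogarithmically on $R$ and $R/\xi$.*

Lemmas 3–6 are proved in Appendix A.

### 5.2 The Doubling Algorithm

Let $\mathcal X,\mathcal Y$ be compact g-convex sets of diameter at most $R\ge2$. Put $m=\lceil\log_2R\rceil$ and $\Phi(x)=\max_{\mathcal Y}f(x,\cdot)$. Suppose that a routine $\mathsf{Local}(p,\delta)$ returns a $\delta$-solution of $(\mathcal X\cap B(p,2),\mathcal Y)$ for any $p\in\mathcal X$.

Algorithm 1 maintains a strategy $\bar y^i$ that certifies a lower bound on a ball around an anchor $a$. Each round locates the window of Lemma 4, solves the game in that window, and doubles the radius of the ball.

> **Algorithm 1: $\mathsf{Sweep}(a,\delta)$**
>
> Set $\xi=\delta/(2m+2)$, $\mathcal X_i=\mathcal X\cap B(a,2^i)$, and $\psi_i(y)=\min_{\mathcal X_i}f(\cdot,y)$.
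>
> 1. Compute $(x^0,y^0)=\mathsf{Local}(a,\delta)$ and set $\bar y^0=y^0$.
> 2. For $i=0,\dots,m-1$:
>    - find a $\xi$-minimizer $c_i$ of $f(\cdot,\bar y^i)$ over $\mathcal X_{i+1}$;
>    - let $p_i$ be the point of $[a,c_i]$ at distance $\min\{2^i,d(a,c_i)\}$ from $a$;
>    - compute $(x^{i+1},y^{i+1})=\mathsf{Local}(p_i,\delta)$;
>    - find a $\xi$-maximizer $\bar y^{i+1}$ of $\psi_{i+1}$ over $[\bar y^i,y^{i+1}]$.
> 3. Estimate each $\Phi(x^i)$ from below within $\xi$, and let $x^+$ be the point with the smallest estimate.
> 4. Return $(x^+,\bar y^m)$.

**Lemma 7.** *The output of Algorithm 1 satisfies*
$$\Phi(x^+)-\min_{\mathcal X}f(\cdot,\bar y^m)\le\Phi(a)-\Phi(x^+)+3\delta.$$

A sweep therefore either improves the anchor or certifies a small gap. Repeating it solves the game.

> **Algorithm 2: $\mathsf{Solve}(\varepsilon)$**
>
> Let $J\ge0$ be the least integer with $E_0:=(4/3)^J\cdot2\varepsilon/3\ge9R$. Set $E_j=(3/4)^jE_0$, and pick $a_0\in\mathcal X$.
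>
> 1. For $j=0,\dots,J$, compute $(a_{j+1},\hat y_{j+1})=\mathsf{Sweep}(a_j,E_j/6)$.
> 2. Return $(a_{J+1},\hat y_{J+1})$.

**Lemma 8.** *Algorithm 2 returns an $\varepsilon$-solution of $(\mathcal X,\mathcal Y)$. It makes $(m+1)(J+1)$ calls to $\mathsf{Local}$. Their accuracies are at least $\varepsilon/9$, and the reciprocals of these accuracies sum to at most $36(m+1)/\varepsilon$. It also solves $(3m+1)(J+1)$ one-player problems, each to an accuracy $\xi\ge\varepsilon/(18(m+1))$.*

### 5.3 Complexity Analysis

We implement $\mathsf{Local}$ by running Algorithm 2 again with the players exchanged. The innermost games then have both sets small, and Lemma 5 applies.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $0<\varepsilon\le LD\rho$. A deterministic algorithm returns $(\hat x,\hat y)\in B(x_0,D)\times B(y_0,D)$ with $\mathrm{Gap}_D(\hat x,\hat y)\le\varepsilon$ using*
$$\mathcal O\Big(\frac{L\rho^2}{\varepsilon}\ln^2\big(2+D\sqrt{|K|}\big)\Big)+\tilde{\mathcal O}\Big(\sqrt{\frac{\zeta LD^2}{\varepsilon}}\Big)$$
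*queries. The constants depend only on $\kappa/K$, and $\tilde{\mathcal O}$ hides powers of $\ln(2+\zeta+LD^2/\varepsilon)$.*

**Corollary 1.** *Let $\mathcal M,\mathcal N$ be hyperbolic spaces of curvature $K$, with $D\sqrt{|K|}\ge1$ and $\varepsilon\le L/(|K|\zeta^4)$. Let $T^*\ge1$ be the least query budget with which gap $\varepsilon$ can be guaranteed in all dimensions, with probability at least $1/2$. Then, for an absolute constant $C$,*
$$\frac{L}{6000\,|K|\varepsilon}\le T^*\le\frac{CL}{|K|\varepsilon}\ln^2(2+\zeta).$$

The proofs of Lemmas 7 and 8, Theorem 2 and Corollary 1 are in Appendix C.

The second term in Theorem 2 is the cost of accelerated minimization, and it is the only place where $D$ enters polynomially. The hypothesis $K<0$ cannot be dropped, by the Euclidean lower bound. The theorem therefore gives no improvement on manifolds containing flats, such as the positive definite matrices.

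## 6 Conclusion

We have determined, up to a factor $\ln^2(2+\zeta)$, the high-accuracy query complexity of smooth g-convex-concave games on hyperbolic space. The exponent in $1/T$ of R-OGDA is optimal, but for large radii its coefficient can be reduced from $\zeta LD^2$ to about $LD^2/\zeta^2$.

We have not shown that the squared logarithm or the second term of Theorem 2 is necessary. It also remains open whether a single-loop method, with one gradient per round, can attain the improved rate.

## Appendix A: Technical Lemmas

**Proof of Lemma 3.** Let $\varphi=f(\cdot,y)$, and suppose $G=\|\nabla\varphi(x)\|>0$. Put $a_\pm=\exp_x(\pm\nabla\varphi(x)/G)$. Convexity and smoothness give
$$\varphi(a_+)-\varphi(a_-)\ge2G-\tfrac12.$$

The sphere of radius $2$ about $a_+$ is connected, and on it the distance to $a_-$ takes the values $0$ and $4$. So there is a point $c$ with $d(c,a_\pm)=2$. Let $m_\pm$ be the midpoint of $[c,a_\pm]$. By (G3) and hyperbolic trigonometry,
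$$\sinh\frac{d(m_+,m_-)}2\le\frac{\sinh^21}{\sinh2}=\frac{\tanh1}2<\sinh\frac38.$$
Hence $d(m_+,m_-)<3/4$.

Convexity gives $2\varphi(m_-)\le\varphi(c)+\varphi(a_-)$, and smoothness gives $2\varphi(m_+)\ge\varphi(c)+\varphi(a_+)-1$. The segment $[m_-,m_+]$ lies in $B(x,2)$, where $\|\nabla\varphi\|\le G+2$. Therefore
$$G-\tfrac34\le\varphi(m_+)-\varphi(m_-)\le\tfrac34(G+2),$$
so $G\le9$. The same argument applies to $-f(x,\cdot)$. ∎

**Proof of Lemma 4.** By (G3), the side opposite $a$ in the comparison triangle also misses the ball of radius $r$ about $a$. The comparison points of $p$ and $q$ are at least $d(p,q)$ apart. So we may work in $\mathbb H^2$.

In the Klein disc centred at $a$, the ball is the Euclidean disc of radius $\tanh r$, and a line separates it from $[c,x]$. The angle $\vartheta$ at $a$ is thus at most $2\arccos(\tanh r)$, which gives $\sin(\vartheta/2)\le1/\cosh r$. Hence
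$$\sinh\frac{d(p,q)}2=\sinh r\,\sin\frac\vartheta2<1,$$
and $d(p,q)<2$. ∎

**Proof of Lemma 5.** The set $Z=\mathcal X\times\mathcal Y$ has diameter at most $\sqrt2s<6$, and the product manifold has curvature in $[-k^2,0]$. The field $F=(\nabla_xf,-\nabla_yf)$ is $1$-Lipschitz, and $\|F\|\le13$ by Lemma 3. Let $\eta^{-1}=(1+13k)\sqrt{1+6k}$. From $z\in Z$, one iteration computes
$$a=\exp_z(-\eta F(z)),\qquad w=\Pi_Z(a),$$
$$e=\log_wz-\log_wa-\eta F(w),\qquad z^+=\Pi_Z(\exp_we).$$

We first bound $e$. Write
$$e=\big[\log_wz-\log_wa+\Gamma_z^w\log_za\big]+\eta\big[\Gamma_z^wF(z)-F(w)\big].$$
Let $c:[0,1]\to Z$ be the geodesic from $z$ to $w$, and let $H$ be the Hessian of $\frac12d^2(\cdot,a)$. The covariant derivative of $\log_{c(t)}a$ is $-H\dot c$. So the first bracket equals $\int_0^1\Gamma_{c(t)}^w(H-I)\dot c\,dt$. Along $c$, the distance to $a$ is at most $d(z,a)\le13\eta$. By (G2), $\|e\|\le\eta(13k+1)d(z,w)$, that is,
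$$(1+6k)\|e\|^2\le d^2(z,w).$$

For $u\in Z$, (G1) and both inequalities in (G2) now give
$$\begin{aligned}
-2\eta\langle F(w),\log_wu\rangle&\le2\langle e,\log_wu\rangle-2\langle\log_wz,\log_wu\rangle\\
&\le d^2(z,u)-d^2(z^+,u)+(1+6k)\|e\|^2-d^2(z,w)\\
&\le d^2(z,u)-d^2(z^+,u).
\end{aligned}$$
For $w=(x',y')$ and $u=(x,y)$, the left side is at least $2\eta\,(f(x',y)-f(x,y'))$.

Sum over $t$ iterations, and form the running geodesic average $\bar w_{j+1}=\exp_{\bar w_j}(\frac1{j+1}\log_{\bar w_j}w_{j+1})$. It satisfies Jensen's inequality by induction, so its gap is at most $s^2/(\eta t)$. Each iteration uses two queries. ∎

**Proof of Lemma 6.** We use the following case of [7, Corollary 8].

> On a Hadamard manifold with curvature at least $-k^2$, let a function be $\nu$-strongly g-convex on a compact g-convex set of diameter at most $2$. Suppose its smoothness and Lipschitz constants there are bounded in terms of $k$. Then it can be minimized over that set to accuracy $\nu/2$ with $\tilde{\mathcal O}(1+\nu^{-1/2})$ gradient and projection calls.

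*Part 1.* Let $\varphi=f(\cdot,y)$ and $\varphi^*=\min_C\varphi$. If $\xi\ge9R$, any point of $C$ suffices. Otherwise put $\nu=\xi/(2R)$.

Given $v_j\in C$, let $v_{j+1}$ minimize $\varphi+\frac\nu2d^2(\cdot,v_j)$ over $C\cap B(v_j,1)$ to accuracy $\nu/2$. The cited result applies by Lemma 3 and (G2). Compare $v_{j+1}$ with the point a fraction $1/R$ of the way from $v_j$ to a minimizer. This gives
$$\varphi(v_{j+1})-\varphi^*\le(1-1/R)(\varphi(v_j)-\varphi^*)+\nu.$$
After $\lceil R\ln(18R/\xi)\rceil$ steps the error is at most $\xi$. Each step costs $\tilde{\mathcal O}(1+\sqrt{R/\xi})$ queries.

*Part 2.* Parametrize the segment as $y(t)$, $t\in[0,1]$. The function $\psi(t)=\min_Cf(\cdot,y(t))$ is $9R$-Lipschitz. We bisect.

At a test point $t$, find a $\xi/2$-minimizer $x_t$ of $f(\cdot,y(t))$. Query the value $V_t=f(x_t,y(t))$ and the derivative $\sigma_t$ of $f(x_t,y(\cdot))$ at $t$. Then $\psi(t)\le V_t\le\psi(t)+\xi/2$. By concavity, $\psi(t')\le V_t$ whenever $(t'-t)\sigma_t\le0$. Discard a half of the current interval on which this holds.

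Stop when the interval has length at most $\xi/(18R)$, after at least one test. A maximizer of $\psi$ was either discarded or lies within this distance of a test point. Hence $\max\psi\le\max_tV_t+\xi/2$, and the test point with the largest $V_t$ is a $\xi$-maximizer. ∎

## Appendix B: Proofs in Section 4

**Proof of Lemma 1.** If $\lambda$ is affine on $\mathbb R^n$, then $\gamma\lambda$ is the restriction of a linear function to the hyperboloid. So along unit-speed geodesics,
$$(\gamma\lambda)''=\gamma\lambda. \tag{3}$$

On $S$ we have $1\le\gamma\le1.01$. Thus $\gamma(q)W(P,Q)+4$ is positive and affine in $p$, and (3) shows that $g(\cdot,q)$ is g-convex on $S$. Since $g$ is antisymmetric, $g(p,\cdot)$ is g-concave.

Applying (3) to $\cosh d(\cdot,p)$ gives $|h'|<1$ and $h''=1-(h')^2\in(0,1]$ along unit-speed geodesics in either variable. Also, $h$ is jointly g-convex by (G1).

*Saddle point.* The objective in (2) is strictly g-convex in $p$ and strictly g-concave in $q$. Geodesics are chords, so it is quasiconvex-quasiconcave in the Euclidean sense. Sion's theorem [20] gives a saddle point, and strictness makes it unique. By compactness, it depends continuously on $(x,y)$. Exchanging min and max gives $f_U(y,x)=-f_U(x,y)$.

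*Convexity.* Write
$$f_U(x,y)=\min_{p\in S}\,[h(x,p)+A_p(y)],\qquad A_p(y)=\max_{q\in S}\,[g(p,q)-h(y,q)]. \tag{4}$$
Each $A_p$ is a partial maximum of a jointly g-concave function, so it is g-concave. Hence $f_U$ is g-concave in $y$. By antisymmetry, it is g-convex in $x$.

*Gradient.* At the saddle component $p$, the smooth function $h(\cdot,p)+A_p(y)$ touches the g-convex function $f_U(\cdot,y)$ from above at $x$. So $\nabla_xf_U(x,y)=\nabla_xh(x,p)$, and the formula for $\nabla_yf_U$ follows by antisymmetry. Both partial gradients are continuous and have norm at most $1$. Thus $f_U$ is $C^1$ and $\sqrt2$-Lipschitz.

*Smoothness.* Let $z(t)$ be a unit-speed geodesic in the product. By (4), $f_U(z(t))-t^2/2$ is a minimum of concave functions, hence concave. By antisymmetry, $f_U(z(t))+t^2/2$ is convex. Therefore
$$|f_U(\exp_zv)-f_U(z)-\langle\nabla f_U(z),v\rangle|\le\tfrac12\|v\|^2\quad\text{for all }z,v.$$
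For a $C^1$ function on a finite-dimensional manifold, this implies that the gradient is locally $1$-Lipschitz under parallel transport [21, Theorem 1.5]. Subdividing a geodesic gives the global statement.

*Equilibrium.* The antisymmetric game $g$ on $S\times S$ has value $0$ by Sion's theorem. So some $p^*\in S$ satisfies $g(p^*,\cdot)\le0$. Taking $p=p^*$ in (2) gives $f_U(p^*,y)\le0$ for all $y$, and then $f_U(x,p^*)\ge0$ for all $x$. Thus $(p^*,p^*)$ is a Nash equilibrium.

Every step applies equally to a face of $S$. ∎

**Proof of Lemma 2.** Put $\beta_l=0$ for $l\notin\{0,\dots,N\}$. Taking differences of $\omega$ gives $\partial W/\partial P_i=\tau+M_i$, where
$$M_i=(\beta_{i-3}+\beta_{i-2})-3(\beta_{i-1}+\beta_i)+(\beta_{i+1}+\beta_{i+2}). \tag{5}$$

Fix $s$ with $j<s\le N$, and let $\Sigma=\sum_{i\ge s}P_i^2$. Multiplying $P_s,\dots,P_N$ by $t\in[0,1]$ keeps $P$ in $\Delta$. Since $p$ minimizes $h(x,\cdot)+g(\cdot,q)$, the derivative of this function in $t$ at $t=1$ is nonpositive. Its terms are as follows.

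- The term $\ln(1-x\cdot p)$ contributes at least $-2b\theta\sum_{i\ge s}P_i=-\mu\tau\sum_{i\ge s}P_i$, because $1-x\cdot p\ge1/2$.
- The term $\ln\gamma(p)$ contributes $\gamma(p)^2b^2\Sigma\ge b^2\Sigma$.
- The term $\mu\gamma(p)(\gamma(q)W+4)$ contributes at least $\mu\gamma(p)\gamma(q)\sum_{i\ge s}P_i(\tau+M_i)$. Here we use that $\gamma(p)$ is nondecreasing in $t$ and that $\gamma(q)W+4>0$.

The terms containing $\tau$ have a nonnegative sum. Hence
$$\Sigma\le-c\sum_{i\ge s}P_iM_i,\qquad c=\frac{\gamma(p)\gamma(q)}{16}\le\frac1{12}. \tag{6}$$

By (5), $-M_i\le3(\beta_{i-1}+\beta_i)$. So
$$P_s^2\le\Sigma\le3cP_s(Q_{s-1}+Q_s)\le\tfrac12P_sQ_{s-1}.$$
Together with the same argument for the other player, this yields
$$P_s\le\tfrac12Q_{s-1},\qquad Q_s\le\tfrac12P_{s-1}\qquad(j<s\le N).$$

For $j+3\le i\le N$, it follows that $Q_{i-1}\le Q_{i-3}/4$. Then (5) gives
$$M_i\ge(Q_{i-3}-Q_{i-1})-3Q_{i-1}\ge0.$$
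If $j+3\le N$, inequality (6) with $s=j+3$ now forces $\Sigma=0$. Otherwise there is nothing to prove. The argument for $Q$ is the same. ∎

**Proof of Theorem 1.** Fix the random seed of the algorithm, and draw $U$ uniformly. Let $f^{(l)}$ be defined by (2) on the face $\{P_i=0\text{ for }i>l\}$. It depends on $U$ only through $u_1,\dots,u_l$.

*An auxiliary run.* Answer the $t$-th query $(x_t,y_t)$ using $f^{(2t)}$, for $t=1,\dots,T$. Denote the output by $(x_{T+1},y_{T+1})$. Then $(x_t,y_t)$ depends only on $u_1,\dots,u_{2t-2}$.

Given these vectors, each $u_i$ with $i>2t-2$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. Points of the Klein model have norm below $1$. So the spherical cap bound [22, Lemma 2.2] gives
$$\Pr\big(|u_i\cdot x_t|>\theta\big)\le2e^{-(n-N)\theta^2/2},$$
and likewise for $y_t$. There are at most $2N^2$ such events. With probability at least $9/10$ none occurs, provided
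$$n\ge N+2\theta^{-2}\ln(40N^2).$$
Since $\theta^{-2}=256^2N^3/r^2$, the assumed bound on $n$ ensures this.

Suppose none occurs. By Lemma 2, the saddle point of (2) at $(x_t,y_t)$ lies in the face defining $f^{(2t)}$, so it is also the saddle point for that face. By Lemma 1, $f_U$ and $f^{(2t)}$ have the same value and gradient there. By induction, the true run on $f_U$ coincides with the auxiliary run. Its output therefore satisfies $|u_N\cdot\hat x|\le\theta$ and $|u_N\cdot\hat y|\le\theta$.

*The gap.* Let $e=bU(1,\dots,1)^\top$, which represents the pure strategy $N$. Choosing $q=e$ in (2) gives
$$f_U(\hat x,e)\ge\min_{p\in S}\,[h(\hat x,p)+g(p,e)].$$
We have $\omega(i-N)\ge7/8$ for $i<N$, and $4(\gamma(e)-1)\le0.03$. Hence
$$g(p,e)\ge\mu\big[\tfrac78(1-P_N)-0.03\big].$$

If $P_N\le1/2$, this is at least $0.4\mu$. If $P_N>1/2$, then $d(\hat x,p)\ge bP_N-\theta\ge0.49b$. Since $\ln\cosh s\ge s^2/3$ on $[0,1]$, we then have $h(\hat x,p)\ge0.08b^2>\mu$.

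In both cases $h(\hat x,p)+g(p,e)\ge0.4\mu$, so $f_U(\hat x,e)\ge0.4\mu$. By antisymmetry, $f_U(e,\hat y)\le-0.4\mu$.

The set $S$ lies within distance $\operatorname{artanh}r\le D/\sqrt2$ of the origin. So the equilibrium of Lemma 1 is within distance $D$ of the start, and
$$\mathrm{Gap}_D(\hat x,\hat y)\ge0.8\mu=\frac{r^2}{20N}\ge\frac{\min\{D,1\}^2}{6000\,T}.$$
Averaging over the seed yields one $U$ for which this holds with probability at least $9/10$. Undoing the normalization completes the proof. ∎

**Proof of Proposition 1.** Choose $x^*$ with $d(x_0,x^*)=D\ge1$. Let $\nu=D/(6\eta T)\le1$ and
$$f(x,y)=\nu h(x,x^*)-\nu h(y,y_0).$$
This payoff satisfies Assumption 2, and $(x^*,y_0)$ is a Nash equilibrium.

The second player never moves, and each step of the first has length at most $3\eta\nu$. So all iterates $x_t$ with $t\le T$, and their averages, lie in $B(x_0,D/2)$. Their gap is at least
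$$\nu\ln\cosh(D/2)\ge\frac{\nu D}9=\frac{D^2}{54\eta T}.\qquad∎$$

## Appendix C: Proofs in Section 5

**Proof of Lemma 7.** Put $u=\Phi(a)$, $\phi=\min_i\Phi(x^i)$, and $\ell=2(\phi-\delta)-u$. By the definition of $\mathsf{Local}$,
$$f(\cdot,y^0)\ge\phi-\delta\ \text{ on }\mathcal X\cap B(a,2),\qquad f(\cdot,y^{i+1})\ge\phi-\delta\ \text{ on }\mathcal X\cap B(p_i,2). \tag{7}$$
In particular $\phi-\delta\le f(a,y^0)\le u$, so $\ell\le\phi-\delta$.

We prove by induction that
$$\psi_i(\bar y^i)\ge\ell_i:=\ell-2i\xi. \tag{8}$$
The case $i=0$ follows from (7). Assume that (8) holds for some $i<m$.

*Case 1: $f(c_i,\bar y^i)\ge\ell_i$.* Then $\psi_{i+1}(\bar y^i)\ge\ell_i-\xi$. Hence $\psi_{i+1}(\bar y^{i+1})\ge\ell_i-2\xi$.

*Case 2: $f(c_i,\bar y^i)<\ell_i$.* Take any $x\in\mathcal X_{i+1}$ with $f(x,\bar y^i)<\ell_i$. By g-convexity, $f(\cdot,\bar y^i)<\ell_i$ on $[c_i,x]\subset\mathcal X$. By (8), this segment misses $B(a,2^i)$.

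Let $q\in[a,x]$ be at distance $2^i$ from $a$. Lemma 4 gives $d(q,p_i)\le2$, so (7) applies at $q$. With $t=2^i/d(a,x)\ge1/2$, g-convexity along $[a,x]$ gives
$$\phi-\delta\le f(q,y^{i+1})\le(1-t)u+tf(x,y^{i+1}).$$
Therefore
$$f(x,y^{i+1})\ge u-\frac{u-\phi+\delta}t\ge\ell\ge\ell_i.$$

We have shown that $\max\{f(x,\bar y^i),f(x,y^{i+1})\}\ge\ell_i$ for every $x\in\mathcal X_{i+1}$. Consider the set
$$\{(s,s')\in\mathbb R^2:\ f(x,\bar y^i)\le s\text{ and }f(x,y^{i+1})\le s'\text{ for some }x\in\mathcal X_{i+1}\}.$$
It is convex by g-convexity, and it is disjoint from $(-\infty,\ell_i)^2$. Separating the two sets gives $\lambda\in[0,1]$ with
$$(1-\lambda)f(\cdot,\bar y^i)+\lambda f(\cdot,y^{i+1})\ge\ell_i\quad\text{on }\mathcal X_{i+1}.$$
By g-concavity in $y$, the point at fraction $\lambda$ of $[\bar y^i,y^{i+1}]$ has $\psi_{i+1}\ge\ell_i$. Hence $\psi_{i+1}(\bar y^{i+1})\ge\ell_i-\xi$, which completes the induction.

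Finally, $\mathcal X_m=\mathcal X$ and $\Phi(x^+)\le\phi+\xi$. So
$$\Phi(x^+)-\psi_m(\bar y^m)\le\Phi(x^+)-2\big(\Phi(x^+)-\xi-\delta\big)+u+2m\xi=u-\Phi(x^+)+3\delta.\qquad∎$$

**Proof of Lemma 8.** Let $e_j=\Phi(a_j)-\min_{\mathcal X}\Phi\ge0$, and let $G_{j+1}$ be the gap of the pair returned by sweep $j$. Weak duality and Lemma 7 give
$$e_{j+1}\le G_{j+1}\le e_j-e_{j+1}+E_j/2.$$
By Lemma 3, $e_0\le9R\le E_0$. If $e_j\le E_j$, the display gives $e_{j+1}\le\frac34E_j=E_{j+1}$. So $e_J\le E_J$, and $G_{J+1}\le\frac32E_J=\varepsilon$.

Each sweep makes $m+1$ calls to $\mathsf{Local}$ and solves $3m+1$ one-player problems. The accuracies satisfy
$$\frac{E_j}6\ge\frac{E_J}6=\frac\varepsilon9,\qquad\sum_{j=0}^J\frac6{E_j}\le\frac{24}{E_J}=\frac{36}\varepsilon.\qquad∎$$

**Proof of Theorem 2.** If $D\le1$, apply Lemma 5 with $s=2D$. Since $\varepsilon\le D^2$, the cost is $\mathcal O(D^2/\varepsilon)$.

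If $D>1$, run Algorithm 2 on $\mathcal X=B(x_0,D)$ and $\mathcal Y=B(y_0,D)$ with $R=2D$. A call to $\mathsf{Local}$ asks for a solution of $(\mathcal X\cap B(p,2),\mathcal Y)$. We obtain it from Algorithm 2 applied to the payoff $(y,x)\mapsto-f(x,y)$, which also satisfies Assumption 2. The local calls of this inner run involve two sets of diameter at most $4$, and we answer them by Lemma 5.

Apply Lemma 8 at both levels. The reciprocals of the accuracies of all small games sum to at most $36^2(m+1)^2/\varepsilon$, and the number of small games is polylogarithmic. Their total cost is
$$\mathcal O\big((m+1)^2/\varepsilon\big)+\tilde{\mathcal O}(1).$$

The number of one-player problems is also polylogarithmic, and each has accuracy $\xi\ge\varepsilon/(162(m+1))$. By Lemma 6, their total cost is $\tilde{\mathcal O}(D+D^{3/2}/\sqrt\varepsilon)$. Since $\varepsilon\le D\le\zeta$, this is $\tilde{\mathcal O}(\sqrt{\zeta D^2/\varepsilon})$. Finally, $m+1=\mathcal O(\ln(2+D))$. Undoing the normalization gives the stated bound. ∎

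**Proof of Corollary 1.** The lower bound is Theorem 1. In normalized units, $D\le\zeta\le\varepsilon^{-1/4}$. So the second term of Theorem 2 is at most $\varepsilon^{-7/8}$ times a power of $\ln(2+1/\varepsilon)$, which is $\mathcal O(1/\varepsilon)$. ∎
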